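# Uniform Mean Estimation Beyond Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which collections of distributions on $\{0,1\}^{\mathbb N}$ have mean vectors that can be estimated consistently in the supremum norm. Devale, Devulapalli and Hanneke (2026) call this property UME-learnability. They proved that separability of the mean vectors is sufficient but not necessary, and asked for an exact condition and for the optimal rates. We first show, with no assumptions, that a collection is UME-learnable exactly when countably many data-dependent guesses approach each of its means with positive probability. Our main theorem then removes estimators from the condition: an analytic collection is UME-learnable exactly when, for every prior and every $\varepsilon>0$, some finite sample gives two posterior draws a positive chance of having $\varepsilon$-close means. The distance between posterior draws also determines the minimax risk within a factor of two, and the universal rates down to $n^{-1/2}$. These posterior characterizations assume that a medial limit exists, which follows from the continuum hypothesis or Martin's axiom. We prove that the main theorem fails for Borel estimators, and that the minimax formula is independent of ZFC.

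## 1. Introduction

Vapnik and Chervonenkis (1971) identified when empirical frequencies approach their expectations uniformly over a class of binary functions. When the class is countable, recording the value of each function turns a data point into an element of $\{0,1\}^{\mathbb N}$. The Glivenko–Cantelli property of a distribution $\mu$ with mean vector $q(\mu)$ then reads
$$\mathbb E_{S\sim\mu^n}\|\hat q-q(\mu)\|_\infty\longrightarrow0,$$
where $\hat q$ is the empirical mean.

Cohen, Kontorovich and Weiss (2025) asked what other estimators can achieve. Devale et al. (2026) formalized the question for an arbitrary collection $\mathcal Q$, calling it *UME-learnable* if some estimators $A_n$ satisfy
$$\mathbb E_{S\sim\mu^n}\|A_n(S)-q(\mu)\|_\infty\longrightarrow0\qquad\text{for every }\mu\in\mathcal Q.$$
Their main theorems say that collections with separable mean vectors are UME-learnable, and that so are countable unions of UME-learnable collections. They left open a necessary and sufficient condition, and a characterization of uniform and universal rates.

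Two of their examples suggest what is missing. The product measures with means in $\{0,1\}^{\mathbb N}$ are learnable, and those with means in $\{\frac13,\frac23\}^{\mathbb N}$ are not. Yet the two sets of means are the same metric space up to scale. The difference appears once we put the uniform prior on each and observe data. In the first case the posterior collapses to a point. In the second it gives mass zero to every separable set, whatever the sample size. We show that posteriors of the second kind are the only obstruction to learning.

### Our Contributions

- **Learnability is sample separability.** We give a necessary and sufficient condition that holds for every collection (Theorem 6). Both main theorems of Devale et al. are special cases.
- **Learnability is posterior separability.** Given a medial limit, an analytic collection is either learnable or carries one prior that defeats all estimators at all sample sizes (Theorem 11).
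- **Optimal rates.** Under the same hypotheses, we characterize uniform rates (Theorem 13) and universal rates down to $n^{-1/2}$ (Theorem 15).
- **The role of the hypotheses.** Theorem 11 is false for Borel estimators (Proposition 16). Theorem 13 cannot be proved in ZFC, even up to a constant factor (Proposition 17).

## 2. Related Works

**Local Glivenko–Cantelli theory.** Cohen and Kontorovich (2023) characterized the product measures on which the empirical mean is consistent, and Blanchard et al. (2024) studied dependent coordinates. Cohen et al. (2025) allowed arbitrary estimators for product measures. The closest work to ours is Devale et al. (2026). We keep their idea of comparing two candidates on a single coordinate using held-out data. Our weighted version follows the selection methods of Yatracos (1985), Birgé (2006), and Goldenshluger and Lepski (2011).

**Estimation uniform over distributions.** Holzman et al. (2026) characterize the classes of events that are estimable over all suitably product-like families on a finite product of spaces. Lechner and Ben-David (2024) rule out VC-type dimensions for distribution learning. Our criteria allow arbitrary dependence and are probabilistic rather than combinatorial.

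**Priors in non-dominated models.** Doob (1949) proved posterior consistency for prior-almost every parameter in a separable space. We need every parameter, in a non-separable norm. Larsson et al. (2026) characterize testability at a fixed sample size through finitely additive measures, whereas our priors are countably additive. Blackwell (1980), Mauldin et al. (1983), and Mauldin and von Weizsäcker (1991) showed that perfect recovery under each prior need not give one perfect Borel statistic. Appendix A adapts their category method.

**Medial limits.** Medial limits are due to Mokobodzki (Meyer, 1973). Nutz (2014) used them as a substitute for compactness in non-dominated models. Bartl et al. (2019) combined them with Choquet capacitability, and Theorem 13 is a statistical counterpart of that approach. The new ingredient in our Lemma 10 is a $\sigma$-ideal of exceptional sets, which lets a single prior handle infinitely many sample sizes.

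### 2.1 Notation

Let $\Omega=\{0,1\}^{\mathbb N}$ and $H=[0,1]^{\mathbb N}$, both with the product topology. For a compact metrizable space $E$, let $\mathcal P(E)$ be its Borel probability measures with the weak topology, which is again compact and metrizable. We write $[k]=\{1,\dots,k\}$, $\|v\|=\sup_j|v_j|$ and $\|v\|_{[k]}=\max_{j\le k}|v_j|$. The mean map $q:\mathcal P(\Omega)\to H$ is continuous.

An *estimator* of size $n\ge1$ is a universally measurable map $A:\Omega^n\to H$. This is the measurability convention of universal learning (Bousquet et al., 2021). Its risk is $R(A,\mu)=\mathbb E_{S\sim\mu^n}\|A(S)-q(\mu)\|$.

A *randomized estimator* is a universally measurable map $\Omega^n\to\mathcal P(H)$, and its output $V$ is drawn from the returned measure. By Jensen's inequality, replacing $V$ with its coordinatewise mean given the data does not increase the risk. Universal measurability is preserved by composition and by integration against Borel kernels (Bertsekas and Shreve, 1978, Section 7.7). In particular, risks are universally measurable in $\mu$.

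A collection is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Every nonempty Borel collection is analytic, and analytic sets are universally measurable (Kechris, 1995). A *prior on $\mathcal Q$* is a Borel probability measure on $\mathcal P(\Omega)$ carried by a Borel subset of $\mathcal Q$. A *$\sigma$-ideal* is a nonempty family of sets closed under subsets and countable unions.

## 3. Definitions and Main Results

**Definition 1.** A collection $\mathcal Q\subseteq\mathcal P(\Omega)$ is **UME-learnable** if there are estimators $A_n$ of size $n$ with $R(A_n,\mu)\to0$ for every $\mu\in\mathcal Q$.

**Definition 2.** A randomized estimator **$\varepsilon$-hits** $\mu$ if $\mathbb P(\|V-q(\mu)\|<\varepsilon)>0$ when the data come from $\mu$. Let $\mathcal I_\varepsilon$ be the $\sigma$-ideal of sets $B\subseteq\mathcal P(\Omega)$ for which there is a countable family of randomized estimators, of any sizes, such that each $\mu\in B$ is $\varepsilon$-hit by one of them. We call $\mathcal Q$ **sample-separable** if $\mathcal Q\in\mathcal I_\varepsilon$ for every $\varepsilon>0$.

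If only constant deterministic estimators are allowed, this is separability of the mean vectors.

**Definition 3.** Given a prior $\pi$, draw $\mu\sim\pi$ and $S\sim\mu^n$. Then draw $\mu'$ from the posterior, independently of $\mu$ given $S$. Put
$$\Delta_n=\|q(\mu)-q(\mu')\|,\qquad D_n(\pi)=\mathbb E\Delta_n,\qquad D_n(\mathcal Q)=\sup_{\pi\text{ on }\mathcal Q}D_n(\pi).$$
We call $\mathcal Q$ **posterior-separable** if, for every prior on $\mathcal Q$ and every $\varepsilon>0$, there is an $n$ with $\mathbb P(\Delta_n<\varepsilon)>0$.

Two independent draws from a law on $H$ are $\varepsilon$-close with positive probability if the law charges a set with a countable $(\varepsilon/2)$-cover, and only if it charges an $\varepsilon$-ball. So the condition asks that, at every scale, the posterior has a chance of charging a set with a countable cover.

**Definition 4.** A **medial limit** is a linear functional $\operatorname{med}$ on bounded real sequences, with $\liminf\le\operatorname{med}\le\limsup$, whose restriction to $H$ is universally measurable and satisfies
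$$\int\operatorname{med}_t v_t\,\rho(dv)=\operatorname{med}_t\int v_t\,\rho(dv)\qquad\text{for all }\rho\in\mathcal P(H).$$
We write **(ML)** for the statement that a medial limit exists.

By pushing measures forward, the same interchange holds for any uniformly bounded sequence of universally measurable functions. (ML) follows from the continuum hypothesis (Meyer, 1973) and from Martin's axiom (Normann, 1976). It is not a theorem of ZFC (Larson, 2009). We assume it only where stated.

**Main Results.** For every collection $\mathcal Q$:

- $\mathcal Q$ is UME-learnable if and only if it is sample-separable (Theorem 6).

For analytic $\mathcal Q$, under (ML):

- $\mathcal Q$ is UME-learnable if and only if it is posterior-separable (Theorem 11).
- The minimax risk lies between $D_n(\mathcal Q)/2$ and $D_n(\mathcal Q)$ (Theorem 13).
- A regular rate $r_n$ is a universal rate if and only if every prior charges a compact $K\subseteq\mathcal Q$ with $D_n(K)=O(r_n)$ (Theorem 15).

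## 4. Sample Separability Characterizes UME-learnability

We begin with a rule for choosing among candidate mean vectors.

> **Algorithm 1: Select**$(v^1,\dots,v^L;\ m\text{ data points})$
>
> 1. Compute the empirical mean $\hat q$ and set $w_s=\sqrt{\log(s+1)/m}$.
> 2. For $s,t\in[L]$, let $j(s,t)$ be the least $j$ with $|v^s_j-v^t_j|\ge\|v^s-v^t\|-1/m$.
> 3. Set $T_s=w_s+\max_{t\in[L]}\big(|v^s_{j(s,t)}-\hat q_{j(s,t)}|-w_t\big)$.
> 4. Return the first $v^s$ that minimizes $T_s$.

The rule is Borel in the candidates and the data. The weights make the cost of competing with a candidate depend only on its position, and not on the length of the list.

**Lemma 5.** *For fixed $v^1,\dots,v^L\in H$ and i.i.d. data with mean $q$, the output $\tilde q$ of Algorithm 1 satisfies*
$$\mathbb E\|\tilde q-q\|\le\min_{i\in[L]}\Big\{3\|v^i-q\|+7\sqrt{\log(i+1)/m}\Big\}.$$

*Proof.* Let $\zeta=\max_{s,t}\big(|\hat q_{j(s,t)}-q_{j(s,t)}|-w_s-w_t\big)_+$. Hoeffding's inequality and a union bound give, for $u\ge0$,
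$$\mathbb P(\zeta>u)\le2\Big(\sum_{s\ge1}(s+1)^{-2}\Big)^2e^{-2mu^2}\le e^{-2mu^2}.$$
Hence $\mathbb E\zeta\le0.63/\sqrt m$.

Fix $i$. The triangle inequality gives $T_i\le\|v^i-q\|+2w_i+\zeta$. Let $s$ be the selected index and let $j=j(s,i)=j(i,s)$. Then
$$|v^s_j-\hat q_j|\le T_s-w_s+w_i,\qquad|v^i_j-\hat q_j|\le T_i-w_i+w_s.$$
Adding these and using $T_s\le T_i$ gives $\|v^s-v^i\|\le2T_i+1/m$. Therefore
$$\|v^s-q\|\le3\|v^i-q\|+4w_i+2\zeta+1/m.$$
Finally, $2\mathbb E\zeta+1/m\le2.26/\sqrt m\le3w_i$. ∎

We now supply the rule with independent guesses.

> **Algorithm 2: Aggregate**$(g_1,g_2,\dots;\ n\text{ data points})$
>
> 1. Run the randomized estimators $g_1,g_2,\dots$ on consecutive disjoint blocks of the first $\lfloor n/2\rfloor$ points, for as long as the blocks fit.
> 2. Apply Algorithm 1 to their outputs, using the remaining points. If there are no outputs, return $0$.
> 3. Return the average of the result over the internal randomness of the $g_i$.

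**Theorem 6.** *A collection $\mathcal Q$ is UME-learnable if and only if it is sample-separable. The equivalence also holds if estimators are required to be Borel in both definitions.*

*Proof.* If $(A_n)$ learns $\mathcal Q$, then $A_n$ $\varepsilon$-hits $\mu$ as soon as $R(A_n,\mu)<\varepsilon$. So $\mathcal Q$ is sample-separable.

Conversely, pool the countable families for $\varepsilon=1,\frac12,\frac13,\dots$. List them as $g_1,g_2,\dots$, with each member appearing infinitely often. Fix $\mu\in\mathcal Q$, and let $V^i$ be the output of $g_i$ on the $i$th block of an infinite sample. The $V^i$ are independent. For each $\varepsilon$, infinitely many of them have the same positive probability of being $\varepsilon$-close to $q(\mu)$. Hence $\inf_i\|V^i-q(\mu)\|=0$ almost surely.

Let $A_n$ be Algorithm 2. For fixed $l$, the first $l$ blocks fit once $n$ is large. Applying Lemma 5 conditionally on the candidates gives
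$$\limsup_nR(A_n,\mu)\le3\,\mathbb E\min_{i\le l}\|V^i-q(\mu)\|.$$
The right side tends to $0$ as $l\to\infty$, by bounded convergence.

The estimator $A_n$ is a Borel function of the data and of the finitely many measures returned by the $g_i$. It is therefore universally measurable, and Borel if the $g_i$ are. ∎

Constant estimators give the separability theorem of Devale et al. Their countable union theorem follows because each $\mathcal I_\varepsilon$ is a $\sigma$-ideal.

## 5. Posterior Separability Characterizes UME-learnability

Theorem 6 still asks us to find estimators. We now replace it with a condition on $\mathcal Q$ alone. Write $b_n(\pi)=\inf_A\int R(A,\mu)\,\pi(d\mu)$ for the Bayes risk over estimators of size $n$.

**Lemma 7.** *Every prior satisfies $b_n(\pi)\le D_n(\pi)\le2b_n(\pi)$.*

*Proof.* The vector $q(\mu')$ is the output of a Borel randomized estimator whose average risk is $D_n(\pi)$. This gives the first inequality. For the second, $\Delta_n\le\|q(\mu)-A(S)\|+\|q(\mu')-A(S)\|$ for every $A$, and the two terms have the same law. ∎

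**Proposition 8.** *For every collection $\mathcal Q$, the following are equivalent:*

1. *$\mathcal Q$ is posterior-separable.*
2. *Every prior on $\mathcal Q$ is carried by a UME-learnable subcollection.*
3. *$D_n(\pi)\to0$ for every prior $\pi$ on $\mathcal Q$.*

*In particular, every UME-learnable collection is posterior-separable.*

*Proof.* Assume (1), and fix $\pi$ and $\varepsilon$. Since $\mathcal I_\varepsilon$ is closed under countable unions, it has a Borel member $B_\varepsilon$ of maximal $\pi$-measure. Suppose $\pi(B_\varepsilon)<1$, and let $\pi'$ be $\pi$ conditioned on the complement of $B_\varepsilon$. For some $n$, the posterior draw for $\pi'$ $\varepsilon$-hits every member of a Borel set of positive $\pi'$-measure. Adding this set to $B_\varepsilon$ contradicts maximality. So $\mathcal Q\cap\bigcap_lB_{1/l}$ carries $\pi$, and it is learnable by Theorem 6.

Statement (2) gives $b_n(\pi)\to0$ by bounded convergence, and Lemma 7 then gives (3). Statement (3) implies (1) by Markov's inequality. ∎

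It remains to pass from almost every $\mu$ under each prior to every $\mu$ under one learner. A minimax theorem at a fixed sample size is not enough, because a learnable collection may have a different hard prior for each $n$. We need one prior that is hard for all $n$.

A *procedure* is a sequence $\kappa=(\kappa_n)$ of randomized estimators, with $\kappa_n$ of size $n$ and output $V_n$. It is *continuous* if every $\kappa_n$ is. A *basic score* is a function
$$\ell(\kappa,\mu)=\int_{\Omega^n}\int_Hu(v,\mu)\,\kappa_n(x)(dv)\,\mu^n(dx),$$
where $n\ge1$ and $u:H\times\mathcal P(\Omega)\to[0,1]$ is continuous. A *simple score* is a finite sum of finite minima of basic scores. A *score* is the pointwise limit of a non-increasing sequence of simple scores. Scores are nonnegative and concave in $\kappa$, and a sum of two scores is a score.

**Lemma 9.**

*(a) Let $F$ be a simple score. Then $F(\kappa,\cdot)$ is continuous for continuous $\kappa$. For every prior $\pi$, the value $\sup_\kappa\int F(\kappa,\mu)\,\pi(d\mu)$ is unchanged if only continuous procedures are allowed.*

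*(b) Assume (ML). For any procedures $\kappa^1,\kappa^2,\dots$ there is a procedure $\kappa$ with $F(\kappa,\mu)\ge\liminf_tF(\kappa^t,\mu)$ for all scores $F$ and all $\mu$.*

*Proof.* (a) For continuous $\kappa$, the inner integral in a basic score is jointly continuous in $(x,\mu)$ on a compact space. The map $\mu\mapsto\mu^n$ is also continuous, which proves the first claim.

Now fix any $\kappa$ and put $P_n=\int\mu^n\,\pi(d\mu)$. Partition $\Omega^n$ according to the first $d$ coordinates of each data point. On each cell, let $\kappa^{(d)}_n$ be the $P_n$-average of $\kappa_n$, with an arbitrary constant value on null cells. This defines a continuous procedure.

Martingale convergence, applied to a countable dense subset of $C(H)$, shows that $\kappa_n^{(d)}(x)\to\kappa_n(x)$ weakly outside a Borel $P_n$-null set. That set is $\mu^n$-null for $\pi$-almost every $\mu$. By bounded convergence, $F(\kappa^{(d)},\mu)\to F(\kappa,\mu)$ for $\pi$-almost every $\mu$, and the $\pi$-integrals converge.

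(b) The map $f\mapsto\operatorname{med}_t\int f\,d\kappa^t_n(x)$ is a positive linear functional on $C(H)$ that sends $1$ to $1$. By the Riesz theorem it defines $\kappa_n(x)\in\mathcal P(H)$. Integrals of continuous functions generate the Borel sets of $\mathcal P(H)$, so $\kappa_n$ is universally measurable.

Definition 4 gives $\ell(\kappa,\mu)=\operatorname{med}_t\ell(\kappa^t,\mu)$ for every basic score. Since $\operatorname{med}$ is linear and monotone, every simple score satisfies
$$F(\kappa,\mu)\ge\operatorname{med}_tF(\kappa^t,\mu)\ge\liminf_tF(\kappa^t,\mu).$$
If simple scores $F^s$ decrease to $F$, it follows that $F^s(\kappa,\mu)\ge\liminf_tF(\kappa^t,\mu)$. Let $s\to\infty$. ∎

Given a $\sigma$-ideal $\mathcal I$ on $\mathcal P(\Omega)$, define the best score that can be guaranteed on $B$ outside an exceptional set:
$$\operatorname{val}(B,F)=\sup_\kappa\ \sup_{N\in\mathcal I}\ \inf_{\mu\in B\setminus N}F(\kappa,\mu),\qquad\inf\emptyset=+\infty.$$

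**Lemma 10.** *Assume (ML) and let $\mathcal Q$ be analytic. Let $F_1,F_2,\dots$ be scores such that $\{\mu:F_m(\kappa,\mu)>0\}\in\mathcal I$ for every $m\ge2$ and every $\kappa$. If $\operatorname{val}(\mathcal Q,F_1)<\theta<\infty$, then some prior $\pi$, carried by a compact subset of $\mathcal Q$, satisfies*
$$\sum_{m\ge1}\int F_m(\kappa,\mu)\,\pi(d\mu)\le\theta\qquad\text{for every procedure }\kappa.$$

*Proof.* We follow the pattern of Choquet's capacitability argument, adding one score at each stage.

*Step 1: approximation.* Suppose $B^t\uparrow B$, simple scores $F^t$ decrease to $F$, and $\operatorname{val}(B,F)<\theta$. We claim that $\operatorname{val}(B^t,F^t)<\theta$ for some $t$.

If not, choose $\kappa^t$ and $N^t\in\mathcal I$ with $F^t(\kappa^t,\cdot)\ge\theta-1/t$ on $B^t\setminus N^t$. Take $\kappa$ from Lemma 9(b), and let $N=\bigcup_tN^t\in\mathcal I$. Fix $\mu\in B\setminus N$ and $s$. For all large $t$,
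$$F^s(\kappa^t,\mu)\ge F^t(\kappa^t,\mu)\ge\theta-1/t.$$
So $F^s(\kappa,\mu)\ge\theta$. Letting $s\to\infty$ gives $\operatorname{val}(B,F)\ge\theta$, a contradiction.

*Step 2: adding a score.* For any score $G$ and any $m\ge2$, we have $\operatorname{val}(B,G+F_m)\le\operatorname{val}(B,G)$. Indeed, given $\kappa$ and $N\in\mathcal I$, the set $N'=N\cup\{F_m(\kappa,\cdot)>0\}$ lies in $\mathcal I$, and
$$\inf_{B\setminus N}(G+F_m)(\kappa,\cdot)\le\inf_{B\setminus N'}G(\kappa,\cdot).$$

*Step 3: the construction.* Write $\mathcal Q=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. For each $m$, fix simple scores $F_m^t$ decreasing to $F_m$. We choose integers $t_1,t_2,\dots$ so that
$$B_m=\varphi\big(\{s:s_i\le t_i\text{ for }i\le m\}\big),\qquad G_m=\sum_{i\le m}F_i^{t_i}$$
satisfy $\operatorname{val}(B_m,G_m)<\theta$ for all $m\ge1$.

Start with $B_0=\mathcal Q$ and $G_0=0$. At stage $m$ we have $\operatorname{val}(B_{m-1},G_{m-1}+F_m)<\theta$, by hypothesis if $m=1$ and by Step 2 otherwise. As the candidate value of $t_m$ grows, $B_m$ increases to $B_{m-1}$ and $G_m$ decreases to $G_{m-1}+F_m$. Step 1 therefore supplies $t_m$.

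*Step 4: a prior for each stage.* Taking $N=\emptyset$ shows that every continuous $\kappa$ has $\min_{\overline{B_m}}G_m(\kappa,\cdot)<\theta$.

We use the minimax theorem of Fan (1953). It states that $\min_x\sup_y\Phi=\sup_y\min_x\Phi$ when $x$ ranges over a compact convex subset of a Hausdorff topological vector space, $y$ ranges over a convex set, and $\Phi$ is continuous and convex in $x$ and concave in $y$. Apply it to $\Phi(\pi,\kappa)=\int G_m(\kappa,\cdot)\,d\pi$, with $\pi\in\mathcal P(\overline{B_m})$ and $\kappa$ continuous. We obtain $\pi_m\in\mathcal P(\overline{B_m})$ such that $\int G_m(\kappa,\cdot)\,d\pi_m\le\theta$ for all continuous $\kappa$.

*Step 5: the limit.* Let $\pi$ be a subsequential weak limit of $(\pi_m)$. For $m'\ge m$ we have $G_m\le G_{m'}$ and $\overline{B_{m'}}\subseteq\overline{B_m}$. Hence $\pi(\overline{B_m})=1$, and $\int G_m(\kappa,\cdot)\,d\pi\le\theta$ for all continuous $\kappa$. Lemma 9(a) extends the bound to all $\kappa$. Since $G_m\ge\sum_{i\le m}F_i$, the required inequality follows.

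Finally, $\bigcap_m\overline{B_m}$ lies in the compact set $K=\varphi(\prod_i[t_i])\subseteq\mathcal Q$. To see this, take $\mu$ in the intersection. Choose $s^m$ with $s^m_i\le t_i$ for $i\le m$ and $\varphi(s^m)\to\mu$. A diagonal subsequence converges to some $s\in\prod_i[t_i]$, so $\mu=\varphi(s)$. Thus $\pi(K)=1$. ∎

**Theorem 11.** *Assume (ML) and let $\mathcal Q$ be analytic. For each $\varepsilon>0$, exactly one of the following holds:*

*(A) $\mathcal Q\in\mathcal I_\varepsilon$.*

*(B) There is a prior, carried by a compact subset of $\mathcal Q$, under which every randomized estimator of every size has $\|V-q(\mu)\|\ge\varepsilon$ almost surely.*

*Consequently, the following are equivalent:*

1. *$\mathcal Q$ is UME-learnable.*
2. *$\mathcal Q$ is posterior-separable.*
3. *Every compact subset of $\mathcal Q$ is UME-learnable.*

*Proof.* Every member of $\mathcal I_\varepsilon$ is null for a prior as in (B), so (A) and (B) exclude each other.

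Suppose (A) fails. Take $\mathcal I=\mathcal I_\varepsilon$ and
$$F_m(\kappa,\mu)=\mathbb E\big(1-\|V_m-q(\mu)\|/\varepsilon\big)_+.$$
Replacing $\|\cdot\|$ by $\|\cdot\|_{[t]}$ gives basic scores that decrease to $F_m$, so $F_m$ is a score. It is positive exactly when $\kappa_m$ $\varepsilon$-hits $\mu$. Thus $\{F_m(\kappa,\cdot)>0\}\in\mathcal I$ for all $m\ge1$. Since $\mathcal Q\notin\mathcal I$, we have $\operatorname{val}(\mathcal Q,F_1)=0$. Lemma 10 gives a prior $\pi$ on a compact subset of $\mathcal Q$ with
$$\sum_m\int F_m(\kappa,\cdot)\,d\pi\le1\qquad\text{for all }\kappa.$$

Take any randomized estimator, of size $n$, and let $\kappa_m$ apply it to the first $n$ points for every $m\ge n$. The terms of the series with $m\ge n$ are then equal, so they are zero. This proves (B).

Statement (1) implies (2) by Proposition 8, and it trivially implies (3). If (1) fails, Theorem 6 shows that (A) fails for some $\varepsilon$. The compact set in (B) is not learnable, so (3) fails. Applying (B) to the posterior draw gives $\mathbb P(\Delta_n<\varepsilon)=0$ for every $n$, so (2) fails. ∎

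## 6. Examples

Devale et al. showed that one planted branch of the binary tree can be learned, although the means are non-separable. We find the exact point at which this breaks down for faster-growing trees. The result does not use (ML).

Consider a rooted tree in which every vertex of depth $d-1$ has $c_d\ge2$ children, and put $N_d=c_1\cdots c_d$. Index the coordinates by the non-root vertices. Let $\mathcal Q_c$ consist of the product measures with mean $\frac23$ along one infinite branch and $\frac13$ elsewhere. Every $\mathcal Q_c$ has continuum many means at mutual distance $\frac13$, so these sets of means are all isometric.

**Proposition 12.** *$\mathcal Q_c$ is UME-learnable if and only if $\liminf_dd^{-1}\log N_d<\infty$.*

*Proof.* Suppose $N_d\le e^{Cd}$ along an infinite sequence of depths, and take $n>72C$. For a vertex $u$ of depth $d$, let $Y_u$ be the average of the $nd$ observed bits on the path to $u$. Along that sequence, Hoeffding's inequality gives
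$$\mathbb P\big(\max_u|Y_u-\mathbb EY_u|\ge\tfrac1{12}\big)\le2e^{Cd-nd/72}.$$
By Borel–Cantelli, almost surely the maximizer of $Y_u$ is eventually a vertex with $\mathbb EY_u>\frac12$. Its path then agrees with the true branch beyond depth $d/2$. These paths converge to the true branch, which is thus recovered exactly.

Now suppose $d^{-1}\log N_d\to\infty$. We use a second moment argument, as in the detection problem of Arias-Castro et al. (2008). Take the uniform prior on branches and fix $n$. Then
$$\rho_d:=\sum_{k\ge d}(3/2)^{nk}/N_k\longrightarrow0.$$
Let $P_0$ be the law of the sample when all means equal $\frac13$. Truncate the tree at any depth. If two truncated branches share $k$ vertices, their likelihood ratios have inner product $(3/2)^{nk}$ in $L^2(P_0)$.

Two independent uniform branches through a vertex $u$ of depth $d$ share at least $k\ge d$ vertices with probability $N_d/N_k$. So the truncated likelihood ratios, averaged over the branches through $u$, form a martingale with second moments at most $N_d\rho_d$. Its limit $\Lambda_u$ is the density of the sample given that the branch passes through $u$. Any rule therefore identifies the true vertex of depth $d$ with probability at most
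$$\frac{\mathbb E_0\max_u\Lambda_u}{N_d}\le\frac{\big(\sum_u\mathbb E_0\Lambda_u^2\big)^{1/2}}{N_d}\le\sqrt{\rho_d}.$$
Letting $d\to\infty$ shows that $\mu'\ne\mu$ almost surely. Hence $\Delta_n=\frac13$ almost surely for every $n$, and Proposition 8 rules out learnability. ∎

## 7. Posterior Distances Determine the Optimal Rates

Let $M_n(\mathcal Q)=\inf_A\sup_{\mu\in\mathcal Q}R(A,\mu)$ be the minimax risk over estimators of size $n$. Devale et al. bounded it from above when the means are totally bounded. Lemma 10 gives two-sided bounds without that restriction.

**Theorem 13.** *Assume (ML) and let $\mathcal Q$ be analytic. For every $n$,*
$$M_n(\mathcal Q)=\sup_{\pi\text{ on }\mathcal Q}b_n(\pi),\qquad\text{and hence}\qquad\tfrac12D_n(\mathcal Q)\le M_n(\mathcal Q)\le D_n(\mathcal Q).$$
*Some estimator attains $M_n(\mathcal Q)$.*

*Proof.* Clearly $b_n(\pi)\le M_n(\mathcal Q)$. For the reverse inequality, take $\mathcal I=\{\emptyset\}$, the score $F_1(\kappa,\mu)=1-\mathbb E\|V_n-q(\mu)\|$, and $F_m=0$ for $m\ge2$. Randomization does not lower the risk, so $\operatorname{val}(\mathcal Q,F_1)=1-M_n(\mathcal Q)$. For each $\theta>1-M_n(\mathcal Q)$, Lemma 10 gives a prior with $b_n(\pi)\ge1-\theta$. This proves the identity, and Lemma 7 gives the bounds. For attainment, apply Lemma 9(b) to a minimizing sequence and remove the randomization. ∎

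We turn to rates whose constant may depend on the distribution. Call a positive sequence $r=(r_n)$ *regular* if $r_n$ is non-increasing and $\sqrt n\,r_n$ is non-decreasing. An example is $n^{-\alpha}$ with $0<\alpha\le\frac12$. We say that $\mathcal Q$ has *universal rate $r$* if some estimators satisfy $\sup_nR(A_n,\mu)/r_n<\infty$ for every $\mu\in\mathcal Q$.

For a regular $r$, define
$$F_m(\kappa,\mu)=\inf_n\ \mathbb E\Big(1-\frac{\|V_n-q(\mu)\|}{m\,r_n}\Big)_+.\tag{1}$$
Restricting to $n\le t$ and using $\|\cdot\|_{[t]}$ gives simple scores that decrease to $F_m$, so $F_m$ is a score. Let $\mathcal J_r$ be the $\sigma$-ideal generated by the sets $\{F_m(\kappa,\cdot)>0\}$, over all $m$ and $\kappa$.

**Lemma 14.** *For regular $r$, a collection has universal rate $r$ if and only if it belongs to $\mathcal J_r$. In particular, countable unions preserve every regular universal rate.*

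*Proof.* If $R(A_n,\mu)\le Cr_n$ for all $n$, then
$$F_m\big((A_n),\mu\big)\ge1-C/m.\tag{2}$$
This proves the forward implication.

Conversely, suppose there are procedures $\kappa^1,\kappa^2,\dots$ such that every $\mu$ in the collection has $F_m(\kappa^a,\mu)>0$ for some $a$ and $m$. Let $a(i)$ be the integer $a$ for which $i$ is an odd multiple of $2^{a-1}$. Given $n\ge4$ points, set $L=\lfloor\sqrt n/2\rfloor$. For each $i\le L$, run $\kappa^{a(i)}$ on its own block of $n_i=\lfloor n/(4i^2)\rfloor$ points to obtain $V^i$. At least $n/2$ points remain. Use them in Algorithm 1, and remove the randomization to obtain $A_n$. Since $n_i\ge n/(8i^2)$, regularity gives $r_{n_i}\le3ir_n$.

Fix $\mu$, and choose $a$ and $m$ with $p=F_m(\kappa^a,\mu)>0$. Call $i\le L$ *good* if $a(i)=a$ and $\|V^i-q(\mu)\|\le mr_{n_i}$. The indices $i\le L$ with $a(i)=a$ are good independently, each with probability at least $p$. Let $\tau$ be the first good index, or $L+1$ if there is none. Exactly $h$ indices $i\le2^ah$ have $a(i)=a$, so $\mathbb P(\tau>2^ah)\le(1-p)^h$ for all $h\ge0$. Hence $\mathbb E\tau\le2^a/p$.

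If $\tau\le L$, Lemma 5 bounds the risk given the candidates by $9m\tau r_n+10\tau/\sqrt n$. If $\tau=L+1$, this bound exceeds $1$ and so still holds. Therefore
$$R(A_n,\mu)\le\frac{2^a}{p}\Big(9mr_n+\frac{10}{\sqrt n}\Big).$$
This is $O(r_n)$ because $r_n\ge r_1/\sqrt n$. ∎

**Theorem 15.** *Assume (ML), let $\mathcal Q$ be analytic, and let $r$ be regular. Then $\mathcal Q$ has universal rate $r$ if and only if every prior on $\mathcal Q$ gives positive mass to a compact $K\subseteq\mathcal Q$ with $D_n(K)=O(r_n)$.*

*Proof.* Suppose $(A_n)$ achieves the rate, and fix a prior. The universally measurable sets $\{\mu\in\mathcal Q:R(A_n,\mu)\le Cr_n\text{ for all }n\}$, for $C\in\mathbb N$, cover $\mathcal Q$. By inner regularity, one of them contains a compact $K$ of positive mass. Lemma 7 gives $D_n(K)\le2Cr_n$.

Suppose instead that $\mathcal Q$ does not have rate $r$. By Lemma 14, $\mathcal Q\notin\mathcal J_r$. With this ideal and the scores (1), we have $\operatorname{val}(\mathcal Q,F_1)=0$. Lemma 10 gives a prior $\pi$ on $\mathcal Q$ with $\sum_m\int F_m(\kappa,\cdot)\,d\pi\le1$ for all $\kappa$.

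Let $K$ be compact with $D_n(K)\le Cr_n$ for all $n$. Theorem 13 gives estimators with risk at most $Cr_n$ on $K$. By (2),
$$\pi(K)\sum_m(1-C/m)_+\le1.$$
The series diverges, so $\pi(K)=0$. ∎

## 8. Conclusion

Separability becomes an exact criterion for UME-learnability once it is assessed after seeing data. In its sample form, the criterion holds for every collection. In its posterior form, which we proved for analytic collections under (ML), it involves no estimators and traces every failure of learning to a single prior. Under the same hypotheses, the expected distance between posterior draws governs uniform rates and regular universal rates.

## 9. Extensions and open problems

- We do not know whether (ML) can be removed from Theorems 11 and 15. Appendix A shows that Theorem 11 implies the existence of a universally measurable set without the Baire property. Appendix B shows that Theorem 13 needs some axiom beyond ZFC.
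- The counterexample in Appendix A has dependent coordinates. Does posterior separability give a Borel learner for analytic collections of product measures with means bounded away from $0$ and $1$?
- Theorem 15 does not cover rates faster than $n^{-1/2}$. Lemma 10 uses metrizability, so it does not cover uncountable coordinate sets. Both cases remain open.

## Appendix A. A posterior-separable collection with no Borel learner

Any random sequence of bits $Z$ can be attached to a data point as side information. Draw an independent fair bit $\xi$ and append $(\xi,Z\oplus\xi)$, where $\xi$ is added modulo $2$ to every bit of $Z$. The learner can read off $Z$, and all the new coordinates have mean $\frac12$.

Let $\mathcal Z=\prod_k\{0,1\}^k$, and write $b|_k$ for the first $k$ bits of $b\in\Omega$. For $\nu\in\mathcal P(\mathcal Z)$, let $\mu_{b,\nu}$ be the law of $(X,\xi,Z\oplus\xi)$, viewed as a point of $\Omega$. Here $Z\sim\nu$ and $X_j\sim\mathrm{Bernoulli}((1+b_j)/3)$, and $Z,\xi,X_1,X_2,\dots$ are independent. Define
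$$\mathcal Q_\star=\{\mu_{b,\nu}:\nu(Z_k\ne b|_k)\to0\}.$$
This is a continuous image of a Borel set, so it is analytic.

**Proposition 16.** *Every prior on $\mathcal Q_\star$ has $D_1(\pi)=0$. Nevertheless, for any Borel estimators $(A_n)$ there is $\mu\in\mathcal Q_\star$ with $R(A_n,\mu)\ge\frac16$ for all $n$.*

*Proof.* Under any prior, $\mathbb P(Z_k\ne b|_k)\to0$ by bounded convergence. So $b$, and with it $q(\mu)$, is almost surely a function of one data point. This gives $D_1(\pi)=0$.

We use the following standard fact twice. Let $C$ be closed and nowhere dense in a countable product of finite sets. Starting at any prescribed coordinate, there is a finite interval and a *pattern* of values on it such that every point showing the pattern avoids $C$. To construct it, go through the finitely many prefixes before the interval, and each time extend the pattern until the corresponding cylinder misses $C$.

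Round the $X$-coordinates of $A_n$ at $\frac12$ to obtain $\hat b_n$. The loss is at least $\frac16$ whenever $\hat b_n\ne b$. For $z\in\mathcal Z^n$, let $g_n(b,z)$ be the probability that $\hat b_n=b$ when the side information in the $n$ points is fixed to $z$. The set $W_n=\{g_n>0\}\subseteq\Omega\times\mathcal Z^n$ is Borel.

*Choosing $b$.* We claim that $\{b:g_n(b,z)>0\}$ is meager for each $z$. If not, by the Baire property it contains a cylinder minus countably many closed nowhere dense sets. Fix the cylinder's prefix, and then a pattern for each of those sets, leaving one free coordinate between consecutive intervals. This gives a subcube $\Gamma$ with infinitely many free coordinates on which $g_n(\cdot,z)>0$.

For $b$ uniform on $\Gamma$, the free bits are independent given the data, and each value has posterior probability at most $2^n/(2^n+1)$. Hence $\mathbb P(\hat b_n=b)=0$, which contradicts positivity on $\Gamma$ and proves the claim.

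By the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41), a set with the Baire property in a product of Polish spaces is meager exactly when comeagerly many of its sections are meager, in either direction. So every $W_n$ is meager, and some $b$ makes all the sets $\{z\in\mathcal Z^n:g_n(b,z)>0\}$ meager. Cover all these sets by one sequence of closed nowhere dense sets $C_l\subseteq\mathcal Z^{n_l}$.

*Choosing $\nu$.* Divide $\mathbb N$ into consecutive intervals $J_1,J_2,\dots$ such that, whenever $h$ is an odd multiple of $2^{l-1}$, the interval $J_h$ carries a pattern $(w^{h,1},\dots,w^{h,n_l})$ for $C_l$. Put $p_h=1/\log(h+2)$ and generate $Z$ independently on each $J_h$:

- with probability $1-p_h$, set $Z_k=b|_k$ for all $k\in J_h$;
- otherwise, copy one of $w^{h,1},\dots,w^{h,n_l}$, chosen uniformly.

Let $\nu$ be the law of $Z$. Since $p_h\to0$, we have $\mu_{b,\nu}\in\mathcal Q_\star$.

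On an interval $J_h$ assigned to $C_l$, a sample of $n_l$ copies of $Z$ shows the pattern with probability at least $(p_h/n_l)^{n_l}$. These events are independent, and their probabilities have infinite sum. By Borel–Cantelli, $\nu^{n_l}(C_l)=0$ for every $l$. Therefore $\mathbb P(\hat b_n=b)=\int g_n(b,z)\,\nu^n(dz)=0$ for every $n$. ∎

Borel measurability was used only to give $W_n$ and its sections the Baire property. A universally measurable learner for $\mathcal Q_\star$, as provided by Theorem 11, therefore yields a universally measurable set without that property.

## Appendix B. The minimax formula is independent of ZFC

The *Filter Dichotomy* states that for every proper filter $\mathcal F$ on $\mathbb N$ containing the cofinite sets, there is a finite-to-one $h:\mathbb N\to\mathbb N$ such that $\{E:h^{-1}E\in\mathcal F\}$ is either the cofinite filter or an ultrafilter. It is consistent relative to ZFC (Blass and Laflamme, 1989). We extend the argument by which Larson (2009) used it to exclude medial limits.

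For $\delta>0$, let $\mathcal Q_\delta$ be the analytic collection of laws of $(X,\xi,Z\oplus\xi)$, where $X,\xi,Z$ are independent, $\xi$ is a fair bit, and for some $\beta\in\{0,1\}$,
$$X\sim\mathrm{Bernoulli}\big((1+\beta)/3\big),\qquad Z\sim\nu\in\mathcal P(\Omega),\qquad\limsup_k\nu(Z_k\ne\beta)\le\delta.$$

**Proposition 17.** *We have $D_1(\mathcal Q_\delta)\le2\delta/3$. Under the Filter Dichotomy, $M_1(\mathcal Q_\delta)\ge\frac19$ for every $\delta>0$.*

*Proof.* The estimator $((1+Z_k)/3,\frac12,\frac12,\dots)$ has risk $\nu(Z_k\ne\beta)/3$. The reverse Fatou lemma gives $b_1(\pi)\le\delta/3$ for every prior, and Lemma 7 gives the first claim.

Suppose some estimator of size $1$ has risk below $\frac19$ throughout $\mathcal Q_\delta$. Clip its first coordinate to $[\frac13,\frac23]$ and write it as $(1+a(x,\xi,z))/3$. Let $f(z)$ be the unweighted average of $a$ over the four values of $(x,\xi)$. Each of these values has probability at least $\frac16$, so the risk is at least $\frac29\int|f-\beta|\,d\nu$. Hence $\int|f-\beta|\,d\nu<\frac12$ for every allowed pair $(\beta,\nu)$.

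Let $B_0=\{f\ge\frac12\}$ and $B_1=\{f<\frac12\}$. On $B_\beta$ we have $|f-\beta|\ge\frac12$. So every finitely supported $\nu$ on $B_\beta$ has $\limsup_k\nu(Z_k\ne\beta)>\delta$. This upper limit equals
$$\max_\lambda\int\lambda(\{k:z_k\ne\beta\})\,\nu(dz),$$
where $\lambda$ ranges over the compact convex set of finitely additive probabilities on $\mathbb N$ that vanish on finite sets. Fan's theorem gives one such $\lambda_\beta$ with $\lambda_\beta(\{k:z_k\ne\beta\})\ge\delta$ for every $z\in B_\beta$.

Put $\lambda=(\lambda_0+\lambda_1)/2$, and identify each $z\in\Omega$ with a subset of $\mathbb N$. Then
$$\lambda(z)=0\ \Rightarrow\ f(z)<\tfrac12,\qquad\lambda(z)=1\ \Rightarrow\ f(z)\ge\tfrac12.\tag{3}$$

Apply the Filter Dichotomy to $\{z:\lambda(z)=1\}$, and let $\mathcal U=\{E:\lambda(h^{-1}E)=1\}$. Take an uncountable family of infinite sets with pairwise finite intersections. Only countably many members $E$ can have $\lambda(h^{-1}E)>0$. So $\mathcal U$ contains the complement of an infinite set and is not the cofinite filter. It is therefore a nonprincipal ultrafilter.

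By (3), $\mathcal U=\{E:f(h^{-1}E)\ge\frac12\}$, which is measurable for the fair-coin measure. Complementation shows that it has measure $\frac12$. It is also a tail event, which contradicts Kolmogorov's zero–one law. ∎
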